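# Low storage has a superpolynomial price for ill-conditioned equations with inexact function values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free conjugate gradient methods are preferred to quasi-Newton methods because they store only a few vectors. We determine what this costs for linear equations in $n$ unknowns with condition number $\kappa$, when function values have relative error $\delta\le1/4$. With $O(n^2\ln n\kappa)$ bits of storage, $O(n\ln n\kappa)$ evaluations halve the initial residual. With unbiased errors and between $Cn\ln^{3/2}\kappa$ and $n^{2-\alpha}$ bits, the optimal number of evaluations is $\exp\Theta(\sqrt{\ln n\ln\kappa})$. This holds for fixed $0<\alpha\le1/2$, large $n$, $n^C\le\kappa\le\exp(n^{\alpha/3})$ and $\delta\ge\exp(-\sqrt{\ln n\ln\kappa})$, where $C$ is an absolute constant. Even symmetric positive definite equations need $\exp\Omega(\sqrt{\ln\kappa})$ evaluations with $n^2/(8\ln\kappa)$ bits, if $\ln^2n\le\ln\kappa\le n/8$ and $\delta\ge\exp(-\sqrt{\ln\kappa})$. The lower bounds cover all randomized methods. They also hold for exact values of nonlinear, not necessarily monotone, maps within relative distance $\delta$ of the linear ones.

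**Keywords:** monotone equations; derivative-free methods; limited memory; inexact evaluations; lower bounds

**Mathematics Subject Classification:** 65H10, 65F10, 68Q17, 90C56

## 1. Introduction

We consider the problem
$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$
where $\Omega\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is known only through its values. The map is monotone if
$$(F(x)-F(y))^T(x-y)\ge0\quad\text{for all }x,y. \tag{1.2}$$

Fang [1] solves monotone problems by combining an RMIL conjugate gradient direction with the projection step of Solodov and Svaiter [2]. Like many related methods, this one is motivated by the wish to avoid an $n\times n$ matrix. Cutting-plane methods do keep such a matrix. Their cost is polynomial in $n$ and the number of digits required, for monotone maps [3] and under the weaker Minty condition [4]. It is natural to ask whether some better choice of directions could give such a guarantee with a few vectors.

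For particular Krylov methods, the effect of inexact products and rounding has been studied in detail [5, 6]. Woodworth and Srebro [7] asked for storage lower bounds that cover all methods. For nonsmooth convex minimization, superlinear bounds were obtained in [8–10]. Blanchard [11] proved bounds polynomial in the inverse accuracy for feasibility problems with a specially constructed separation oracle.

Less is known for linear problems. Braverman et al. [12] proved a bound of order $n$ without restricting storage. Sharan, Sidford and Valiant [13] showed that subquadratic storage costs a doubly logarithmic factor in the accuracy for regression from a stream of samples. Exactly given integer systems can be solved in polynomial time and nearly linear space [14].

We show that a tiny relative error in the values changes the picture. Let $F(x)=Ax-b$ have condition number at most $\kappa$, let the relative error be $\delta\le1/4$, and let the goal be to halve the initial residual.

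- With $O(n^2\ln n\kappa)$ bits, $O(n\ln n\kappa)$ evaluations suffice (Theorem 3.1).
- With $O(n\ln^{3/2}\kappa)$ bits, unbiased errors and $n\le\kappa\le e^n$, $\exp O(\sqrt{\ln n\ln\kappa})$ evaluations suffice (Theorem 3.4).
- This exponent is optimal even with $n^{2-\alpha}$ bits, for $n^C\le\kappa\le\exp(n^{\alpha/3})$ and $\delta\ge\exp(-\sqrt{\ln n\ln\kappa})$ (Theorem 4.7(a)).
- If $A$ is symmetric positive definite, so that $F$ is strongly monotone, then $n^2/(8\ln\kappa)$ bits force $\exp\Omega(\sqrt{\ln\kappa})$ evaluations, for $\ln^2n\le\ln\kappa\le n/8$ and $\delta\ge\exp(-\sqrt{\ln\kappa})$ (Theorem 4.7(b)).

For example, when $\ln\kappa=\ln^4n$ and $\delta=1/n$, a polylogarithmic factor in storage separates nearly linear from superpolynomial cost on positive definite systems. To our knowledge, no superpolynomial bound was known for linear equations in this model. The lower bounds extend to exact values of nonlinear maps that satisfy a strong Minty condition after an unknown linear change of the equations.

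Our lower bound uses time windows and a count of memory states, as in [8], and nested levels, as in [11]. The new ingredient is a cascade of projections that changes each value too little to be noticed, yet exposes each block of the matrix on only a small subspace.

Section 2 gives the model and two algorithms, and Section 3 analyzes them. Section 4 proves the lower bounds, Section 5 applies them to signal restoration, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

## 2. Algorithms

Let $\mathcal A(n,\kappa)$ be the set of maps $F(x)=Ax-b$ with $\|b\|=1$ and all singular values of $A$ in $[1,\kappa]$. Then $\|F(0)\|=1$. We take $\Omega=\{x:\|x\|\le2\}$, which contains every point with $\|F(x)\|\le1$.

An evaluation at $x$ is *$\delta$-accurate* if it returns $y$ with
$$\|y-F(x)\|\le\delta\|F(x)\|. \tag{2.1}$$
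It is *unbiased* if the conditional expectation of $y$, given the past and the method's random choices, is $F(x)$.

A *method with $M$ bits* has a state $s_t\in\{0,1\}^M$, with $s_0$ fixed. At time $t$ it evaluates at $x_t=X_t(s_{t-1})$, receives $y_t$, and moves to $s_t=S_t(s_{t-1},y_t)$. The measurable maps $X_t,S_t$ are arbitrary and may depend on the parameters and on a random seed. Thus only the data kept between evaluations are charged. The method *reaches accuracy $\varepsilon$ in $T$ evaluations* if, with probability at least $2/3$, some $t\le T$ has $\|F(x_t)\|\le\varepsilon$.

Conjugate gradient projection methods, limited-memory quasi-Newton methods and restarted Krylov methods fit this model when their vectors have finite precision.

Our first algorithm fits an affine model by weighted least squares and evaluates near its zero. Write $\bar x=(x,1)$.

**Algorithm 2.1.**

**Step 0:** Given $0<\varepsilon\le1$, let $T=\lceil C_0n\ln(2n\kappa/\varepsilon)\rceil$ with $C_0$ a large absolute constant. Set $\mu=1/(2n\kappa^2)$, $\Sigma_0=\mu I_{n+1}$, $Y_0=0$ and $t=1$.

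**Step 1:** Let $N_{t-1}=Y_{t-1}\Sigma_{t-1}^{-1}$. Choose $x_t$ with $\|N_{t-1}\bar x_t\|\le\varepsilon\|\bar x_t\|/100$.

**Step 2:** Evaluate at $x_t$. If $\|y_t\|\le3\varepsilon/4$, stop.

**Step 3:** Round the entries of $\bar x_t/\|y_t\|$ and $y_t/\|y_t\|$ to multiples of $1/(200\kappa n\sqrt T)$, obtaining $z_t$ and $u_t$. Set $\Sigma_t=\Sigma_{t-1}+z_tz_t^T$ and $Y_t=Y_{t-1}+u_tz_t^T$. Increase $t$ and go to Step 1.

Step 1 is possible because the $n\times(n+1)$ matrix $N_{t-1}$ has a nonzero null vector, and vectors with nonzero last entry are dense.

The second algorithm builds a preconditioner in stages without storing it. Put
$$L=\sqrt{\ln n\ln\kappa},\quad \ell=\Big\lceil\sqrt{\ln\kappa/\ln n}\Big\rceil,\quad K=\lceil\kappa^{1/\ell}\rceil,\quad\theta=\frac1{5K},\quad h=\frac{\theta}{4n}.$$
Draw independent $\omega_0,\dots,\omega_\ell$ uniformly from $[0,1)$. Starting from $P_0=I/\kappa$, define
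$$B_j=AP_j,\qquad Z_j=\lfloor B_j/h+\omega_j\rfloor\ \text{(entrywise)},\qquad P_{j+1}=P_jQ_j. \tag{2.2}$$
To define $Q_j$, let $Q_j^\circ$ be upper triangular with positive diagonal and
$$(Q_j^\circ)^T(h^2Z_j^TZ_j+\theta^2I)Q_j^\circ=I.$$
Then $Q_j$ is $Q_j^\circ/2$ with its entries rounded to multiples of $1/(20n)$.

**Algorithm 2.2.**

**Step 0:** Whenever an entry of $Q_j$ is needed, compute it from determinants by Lemma 3.3, reading entries of $Z_j$ as required.

**Step 1:** Whenever entry $(i,i')$ of $Z_j$ is needed, compute $x=P_je_{i'}$ exactly by Step 0. Estimate entry $i$ of $F(x)-F(0)=B_je_{i'}$ by averaging $R$ evaluations at each of the two points, and round as in (2.2).

**Step 2:** By averaging at $0$, obtain $\tilde b$ with entries that are multiples of $1/(40n)$ and $\|\tilde b-b\|\le1/20$.

**Step 3:** Compute $(hZ_\ell)^{-1}\tilde b$ by Cramer's rule, and round its entries to multiples of $1/(20n)$ to get $v$. Evaluate at $P_\ell v$ and stop.

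The offsets $\omega_j$ make repeated readings of an entry agree. This device is due to Saks and Zhou [15].

## 3. Convergence analysis

**Assumption 3.1.** We have $n\ge2$ and $F\in\mathcal A(n,\kappa)$, and every evaluation is $\delta$-accurate with $\delta\le1/4$.

The first proof is the determinant argument of the second-order perceptron [16].

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 2.1 finds $x$ with $\|F(x)\|\le\varepsilon$ in $O(n\ln(n\kappa/\varepsilon))$ evaluations, using $O(n^2\ln(n\kappa/\varepsilon))$ bits.*

*Proof.* If the algorithm stops, then $\|F(x_t)\|\le\varepsilon$ by (2.1). Suppose it does not stop in $T$ steps. Since $\|\bar x_t\|\le\|F(x_t)\|+2$, we have $\|\bar x_t\|/\|y_t\|\le4/\varepsilon$ and $\|z_t\|\le5/\varepsilon$.

The matrix $N_t$ minimizes
$$\phi_t(N)=\mu\|N\|_F^2+\sum_{s\le t}\|Nz_s-u_s\|^2 .$$
Comparison with $N=0$ gives $\|N_t\|\le2\kappa\sqrt{nT}$. Each rounding error has norm at most $1/(200\kappa\sqrt{nT})$. Hence Step 1 and (2.1) give, with $N^*=[A,-b]$,
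$$\|u_t-N_{t-1}z_t\|^2\ge0.88,\qquad\|u_t-N^*z_t\|^2\le0.13 .$$

Let $\lambda_t=z_t^T\Sigma_{t-1}^{-1}z_t$. Completing the square shows that
$$\min\phi_t-\min\phi_{t-1}=\frac{\|u_t-N_{t-1}z_t\|^2}{1+\lambda_t}.$$
Therefore $0.88\sum_t(1+\lambda_t)^{-1}\le\phi_T(N^*)\le1+0.13T\le0.44T$. The arithmetic–geometric mean inequality yields
$$2^T\le\prod_{t\le T}(1+\lambda_t)=\frac{\det\Sigma_T}{\det\Sigma_0}\le\Big(1+\frac{50n\kappa^2T}{\varepsilon^2}\Big)^{n+1},$$
which is false when $C_0$ is large.

Only $\Sigma_t-\mu I$ and $Y_t$ are stored. Each entry lies on a known grid and needs $O(\ln(n\kappa/\varepsilon))$ bits. □

**Lemma 3.2.** *Under Assumption 3.1 and with $\kappa\ge n$, the singular values of $B_j$ lie in $[\min\{1/5,K^j/\kappa\},1]$. In particular, those of $B_\ell$ lie in $[1/5,1]$.*

*Proof.* This is clear for $j=0$. Suppose $B_j$ has singular values in $[s,1]$, and put $\nu(x)^2=\|B_jx\|^2+\theta^2\|x\|^2$. Since $\|hZ_j-B_j\|\le\theta/4$,
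$$\tfrac45\|v\|\le\nu(Q_j^\circ v)\le\tfrac43\|v\|.$$
Also $\min\{1,s/\theta\}\,\nu(x)/\sqrt2\le\|B_jx\|\le\nu(x)$.

Because $\|(Q_j^\circ)^{-1}\|\le2$, we can write $Q_j=Q_j^\circ X$ with all singular values of $X$ in $[0.4,0.6]$. So the singular values of $B_{j+1}$ lie between $\frac15\min\{1,s/\theta\}=\min\{1/5,Ks\}$ and $1$. □

The next lemma is the classical modular approach to determinants; compare [14].

**Lemma 3.3.** *Let $X$ be an integer matrix of order at most $n$ with $\beta$-bit entries. Then $\det X$ can be computed with $O(n(\beta+\ln n))$ bits and $(n\beta)^{O(1)}$ readings of entries.*

*Proof.* Fix a prime $q>n$. Multiplying each basis vector repeatedly by $X$ gives the traces of $X,\dots,X^n$ modulo $q$, while storing $O(n)$ residues. Newton's identities then give $\det X$ modulo $q$. Use successive primes until their product exceeds twice Hadamard's bound, and keep the residue modulo the running product. □

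**Theorem 3.4.** *Let Assumption 3.1 hold with unbiased evaluations and $n\le\kappa\le e^n$. For a suitable $R$, Algorithm 2.2 reaches accuracy $1/2$ in $\exp O(\sqrt{\ln n\ln\kappa})$ evaluations, using $O(n\ln^{3/2}\kappa)$ bits.*

*Proof.* Suppose first that Steps 1 and 2 give correct results. We have $\|hZ_\ell-B_\ell\|\le1/40$, so Lemma 3.2 gives $\|(hZ_\ell)^{-1}\tilde b\|\le6$. Hence
$$\|F(P_\ell v)\|=\|B_\ell v-b\|\le\tfrac6{40}+\tfrac1{20}+\tfrac1{20}<\tfrac12 .$$

By the Gram–Schmidt formula, each nonzero entry of $Q_j^\circ$ is a signed minor of $h^2(Z_j^TZ_j+16n^2I)$, divided by the square root of a product of two leading principal minors. The integers involved have $O(L)$ bits, and $L\le n$. By Lemma 3.3, an entry of $Q_j$ needs $n^{O(1)}$ readings of $Z_j$.

One reading of $Z_j$ needs two averages and the entries of $Q_0,\dots,Q_{j-1}$. So the whole computation forms $n^{O(\ell)}=e^{O(L)}$ averages. The recursion has depth $O(\ell)$, and each level stores $O(n\ell L)=O(n\ln\kappa)$ bits.

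Let $\zeta=1/(100n^2\ell)$. Since $B_j$ is independent of $\omega_j$, with probability at least $0.96$ no entry of any $B_j/h+\omega_j$ is within $\zeta$ of an integer. On this event, a reading is correct if the estimate in Step 1 has error at most $\zeta h$.

Up to the first incorrect reading, all evaluated points satisfy $\|F(x)\|\le2$. By the Azuma–Hoeffding inequality, each average then has error at most $\zeta h/4$, except with probability $2\exp(-R\zeta^2h^2/8)$. Storing the running sums with $O(L)$ bits adds at most $\zeta h/2$ in total. Thus $R=O(L/(\zeta h)^2)=e^{O(L)}$ makes all readings, and Step 2, correct with probability at least $0.9$. □

With exact values one can take $\ell=R=1$. The same argument then gives $(n\ln\kappa)^{O(1)}$ evaluations and $O(n\ln\kappa)$ bits. So the errors are essential to the linear lower bounds below.

## 4. Lower bounds

Throughout this section, $n$ is large and $0<\delta\le1/4$. Fix integers $\ell\ge1$ and $d\ge2$, put $T=d^\ell$, and assume
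$$\max\{M,n\}\le\frac{n^2}{10^4\ell^2d^2},\qquad(nT/\delta)^{25\ell}\le\kappa. \tag{4.1}$$
Let $\eta=\delta/(1000n^3T)$, and let $t_*$ be the first time at which $\|F(x_t)\|\le1/2$.

### 4.1. The evaluation errors

We use dithered rounding [17] with a common exponent. For $v\ne0$ and $\omega=(\omega_0,\dots,\omega_n)\in[0,1)^{n+1}$, set
$$h=\frac{\delta}{\sqrt n}\,2^{\lfloor\log_2\|v\|+\omega_0\rfloor-\omega_0},\qquad \mathcal R(v;\omega)_i=h\Big(\Big\lfloor\frac{v_i}h+\omega_i\Big\rfloor-\omega_i+\frac12\Big).$$
Put $\mathcal R(0;\omega)=0$.

**Lemma 4.1.** *If $\omega$ is uniform, then $\|\mathcal R(v;\omega)-v\|\le\delta\|v\|/2$ and $\mathbb E\,\mathcal R(v;\omega)=v$. For $v\ne0$ and $r\le1/2$, the map $\mathcal R(\cdot;\omega)$ is constant on the ball of radius $r\|v\|$ about $v$, except with probability $10n^{3/2}r/\delta$.*

*Proof.* We have $\delta\|v\|/2<h\sqrt n\le\delta\|v\|$. Given $h$, each coordinate error is uniform on $(-h/2,h/2]$. This proves the first assertion.

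On the ball, $\log_2\|\cdot\|$ changes by at most $3r$, so $h$ is constant except with probability $6r$. Each $v_i/h$ then changes by at most $2r\sqrt n/\delta$. Its floor is therefore constant except with probability $4r\sqrt n/\delta$. □

We consider two ways of answering evaluations.

**Oracle 1** returns $\mathcal R(F(x_t);\omega^t)$, with independent uniform $\omega^t$. It is $\delta$-accurate and unbiased.

**Oracle 2** returns exact values of a fixed nonlinear map. Take the standard triangulation of the grid $\rho\mathbb Z^n$, with $\rho=\eta/(4\kappa\sqrt n)$ and barycentric coordinates $\varphi_\xi$. Give each vertex $\xi$ an independent uniform $\omega^\xi$. Let $\chi$ be $0$ on $[0,1/4]$, $1$ on $[1/2,\infty)$, and linear in between. Define
$$\tilde F(x)=F(x)+\chi(\|F(x)\|)\sum_\xi\varphi_\xi(x)\big(\mathcal R(F(\xi);\omega^\xi)-F(\xi)\big). \tag{4.2}$$

At most $n+1$ vertices contribute, and each has $\|F(\xi)-F(x)\|\le\eta/4$. Consequently
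$$\|\tilde F(x)-F(x)\|\le\delta\|F(x)\|\quad\text{for all }x. \tag{4.3}$$
Each $\varphi_\xi$ is $\sqrt2/\rho$-Lipschitz. So $\tilde F$ is locally Lipschitz, with constant $O(n^5T\kappa^2)\le\kappa^3$ on $\Omega$.

**Lemma 4.2.** *For either oracle there are random functions $\Psi_t(x,v)$, defined from the dithers alone, with the following property. For every $F\in\mathcal A(n,\kappa)$ and every method, with probability at least $0.92$,*
$$y_t=\Psi_t(x_t,v)\quad\text{whenever }t\le T,\ t<t_*\text{ and }\|v-F(x_t)\|\le\eta\|F(x_t)\|. \tag{4.4}$$

*Proof.* For Oracle 1, take $\Psi_t(x,v)=\mathcal R(v;\omega^t)$ and apply Lemma 4.1 at each time.

For Oracle 2, take $\Psi_t(x,v)=\sum_\xi\varphi_\xi(x)\mathcal R(v;\omega^\xi)$. Since $F$ is affine, $y_t=\sum_\xi\varphi_\xi(x_t)\mathcal R(F(\xi);\omega^\xi)$ for $t<t_*$. Any $v$ in (4.4) is within $4\eta\|F(\xi)\|$ of $F(\xi)$ for each contributing vertex.

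When a vertex is first used, its dither is independent of the past. Apply Lemma 4.1 with $r=4\eta$ to the at most $2nT$ vertices used. The failure probability is at most $80Tn^{5/2}\eta/\delta\le0.08$. □

### 4.2. The hard equations

Put $m=4\lfloor n/(64\ell)\rfloor$ and $\gamma=n^3$. For $j=1,\dots,\ell$, let
$$W_j=\widetilde W_j+\sigma G_j\in\mathbb R^{m\times n}.$$
Here all entries of $\widetilde W_j$ and $G_j$ are independent centered Gaussians, with variances $(1-\sigma^2)/n$ and $1/n$ respectively. We treat two cases.

- **General case.** Set $\sigma=1$ and $\Gamma=3n^2$. Let $J_j=\widetilde J_j$ consist of columns $(j-1)m+1,\dots,jm$ of the identity.
- **Symmetric case.** Take $d=2$, $\sigma=\eta/(72\gamma)$ and $\Gamma=12n/\sigma^2$. Let $J_j=W_j^T$ and $\widetilde J_j=\widetilde W_j^T$.

In both cases put $\Lambda=216\gamma\Gamma/\eta$, so that $\Lambda\le(nT/\delta)^{20}$. Define
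$$A=\gamma\Big(I+\sum_{j=1}^\ell\Lambda^{\ell+1-j}J_jW_j\Big)=\gamma(I+JDW),\qquad b=e_n. \tag{4.5}$$
Here $W$ stacks the $W_j$, $J=[J_1,\dots,J_\ell]$, and $D$ is diagonal. In the symmetric case $A$ is positive definite. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}J)^\perp$.

**Lemma 4.3.** *With probability tending to $1$, the following event $\mathcal E$ holds: $W$ and $J$ have singular values in $[1/2,3/2]$, every $\|G_j\|\le3/2$, $\|\Pi b\|\ge4/5$, and $F\in\mathcal A(n,\kappa)$.*

*Proof.* A standard Gaussian $p\times n$ matrix, $p\le n$, has all singular values within $\sqrt p+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [18]. Taking $p=\ell m\le n/16$ and $u=\sqrt n/4$ gives the first two assertions. They imply $\|A\|\le3\gamma\Lambda^\ell\le\kappa$.

In the symmetric case, $A\succeq I$. Also $\|Wb\|\le0.3$ with probability tending to $1$, and then $\|b-\Pi b\|\le2\|Wb\|\le0.6$.

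In the general case, $\Pi b=b$. Write $W=[W',W'']$ with $W'$ square. The distance from a column of $W'$ to the span of the others is distributed as $|N(0,1/n)|$. With probability tending to $1$ all these distances exceed $n^{-2}$, so $\|W'^{-1}\|\le n^{5/2}/4$. The system $(I+JDW)x=f$ reads
$$x''=f'',\qquad(W'+D^{-1})x'=D^{-1}f'-W''f''.$$
Since $\|D^{-1}\|=1/\Lambda$ and $\Lambda\ge n^3$, this gives $\|x\|\le n^3\|f\|$. Thus $\|A^{-1}\|\le1$. □

Let $k$ be the largest power of $d$ with $dk\le m/2$, and define
$$T_j=\min\{kd^j,T\},\qquad k_j=T_j/d^j .$$
Divide the times $1,\dots,T$ into consecutive *level-$j$ windows* of length $T_j$. The windows are nested. We have $k_\ell=1$, and $k_j=k$ whenever $T_j<T$.

For the analysis we maintain subspaces $U_1,\dots,U_\ell$, resetting $U_j$ to $\{0\}$ at the start of each level-$j$ window. When the method evaluates at $x$, put $x^{(1)}=x$ and perform the following for $j=1,\dots,\ell$:

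1. If $\operatorname{dist}(x^{(j)},U_j)>\Gamma\|W_jx^{(j)}\|$, add $x^{(j)}$ to $U_j$.
2. Let $x^{(j+1)}$ be the orthogonal projection of $x^{(j)}$ onto $U_j$.

In every case,
$$\|x^{(j+1)}-x^{(j)}\|\le\Gamma\|W_jx^{(j)}\|. \tag{4.6}$$
Write $w=DWx$, with blocks $w_j=\Lambda^{\ell+1-j}W_jx$. Put
$$\hat w_j=\Lambda^{\ell+1-j}W_jx^{(j)},\qquad F^{(j)}=F(x)-\gamma J_jw_j+\gamma\widetilde J_j\hat w_j. \tag{4.7}$$
The point of this definition is that $F^{(j)}$ involves $G_j$ only through $G_jx^{(j)}$.

**Lemma 4.4.** *On $\mathcal E$ the following hold.*

*(i) If $\|F(x)\|>1/2$, then $\|F^{(j)}-F(x)\|\le\eta\|F(x)\|$ for every $j$.*

*(ii) If $\|F(x)\|\le1/2$, then $x^{(\ell+1)}\ne0$.*

*Proof.* Suppose $\|\hat w_i\|\le2\|w\|$ for all $i<j$. By (4.6),
$$\|x-x^{(j)}\|\le2\Gamma\|w\|\sum_{i<j}\Lambda^{i-\ell-1}\le4\Gamma\Lambda^{j-\ell-2}\|w\|. \tag{4.8}$$
For $j\le\ell$ this gives $\|\hat w_j-w_j\|\le6\Gamma\|w\|/\Lambda$, and hence $\|\hat w_j\|\le2\|w\|$. By induction, (4.8) holds for all $j\le\ell+1$.

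Since $Jw=Ax/\gamma-x$ and $\|x\|\le\|Ax\|$, we also have $\|w\|\le4\|Ax\|$.

In (i), $\|Ax\|\le3\|F(x)\|$. Moreover, $\|J_j-\widetilde J_j\|$ is zero in the general case and at most $\eta/(48\gamma)$ in the symmetric case. Therefore
$$\|F^{(j)}-F(x)\|\le\gamma\Big(\frac{9\Gamma}\Lambda+\frac\eta{24\gamma}\Big)\|w\|=\frac\eta{12}\|w\|\le\eta\|F(x)\|.$$

In (ii), $\|w\|\le6$. If $x^{(\ell+1)}=0$, then (4.8) gives $\gamma\|x\|\le\eta/9$. But then
$$\|F(x)\|\ge\|\Pi F(x)\|\ge\|\Pi b\|-\gamma\|x\|>\tfrac12,$$
a contradiction. □

### 4.3. What can be found in one window

For a subspace $U$ of dimension at most $m$, let $\operatorname{vol}_j(U)$ be the product of the singular values of $W_j$ restricted to $U$.

Fix a level $j$, a level-$j$ window, and a state $s$. The corresponding *simulation* runs the method through this window from $s$, answering with $\Psi_t(x_t,F_t^{(j)})$. It is halted just before the span of the vectors $x_t^{(j)}$ would exceed dimension $N=dk_j$.

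Let $q_1,q_2,\dots$ be the Gram–Schmidt basis of these vectors. If necessary, extend it by a fixed measurable rule to $N$ orthonormal vectors, and call their span $V$. The simulation is *bad* if $\|W_j\|\le2$ and some subspace $U\subseteq V$ of dimension $k_j$ has $\operatorname{vol}_j(U)<\Gamma^{-k_j}$.

**Lemma 4.5.** *Each simulation is bad with probability at most $3^{-k_jm/2}$.*

*Proof.* Condition on the seed, the dithers and all matrices except $G_j$. The subspaces $U_1,\dots,U_{j-1}$ start from $\{0\}$ in this window. So (4.7) shows that $q_r$ is determined by $G_jq_1,\dots,G_jq_{r-1}$. By rotational invariance, the vectors $G_jq_r$ are independent with law $N(0,I_m/n)$.

Put $a_r=W_jq_r$ and $\Delta_r=\operatorname{dist}(a_r,\operatorname{span}\{a_1,\dots,a_{r-1}\})$. Given the past, $\Delta_r$ is the norm of a shifted Gaussian vector with covariance $\sigma^2I/n$, in dimension $p\ge m-N+1\ge m/2+1$.

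By Anderson's inequality [19], shifting a centered Gaussian vector cannot increase its probability of lying in a ball about the origin. For a standard Gaussian $Z\in\mathbb R^p$,
$$\mathbb E\|Z\|^{-m/2}=\prod_{i=1}^{m/4}(p-2i)^{-1}\le1 .$$
Hence
$$\mathbb E[\Delta_r^{-m/2}\mid\text{past}]\le(\sqrt n/\sigma)^{m/2}. \tag{4.9}$$

In the symmetric case, $N=2k_j$. A bad simulation has $\prod_r\Delta_r=\operatorname{vol}_j(V)\le2^N\Gamma^{-k_j}$. By (4.9) and Markov's inequality, this has probability at most
$$\Big(\frac{4n}{\sigma^2\Gamma}\Big)^{k_jm/2}=3^{-k_jm/2}.$$

In the general case, the $a_r$ are independent and identically distributed. Let $S$ be their Gram matrix. By interlacing, in a bad simulation the product of the $k_j$ smallest eigenvalues of $S$ is less than $\Gamma^{-2k_j}$. Its reciprocal is at most the sum of the principal minors of order $k_j$ of $S^{-1}$.

By Jacobi's identity for complementary minors, some index set $I$ of size $k_j$ therefore satisfies
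$$\det S/\det S_{I^cI^c}\le N^{k_j}\Gamma^{-2k_j}.$$
For fixed $I$, the left side is distributed as the product of the last $k_j$ numbers $\Delta_r^2$. Markov's inequality and a union bound over $I$ give probability at most
$$N^{k_j}\big(\sqrt{Nn}/\Gamma\big)^{k_jm/2}\le(n^2/\Gamma)^{k_jm/2}=3^{-k_jm/2}.\qquad\square$$

**Proposition 4.6.** *Assume (4.1). For either oracle and every method with $M$ bits, some $F\in\mathcal A(n,\kappa)$ satisfies $\Pr(t_*\le T)\le1/5$. If $d=2$, its matrix can be taken symmetric positive definite. For Oracle 2, the dithers can be fixed as well.*

*Proof.* Draw $F$ from (4.5). We may assume $M\ge n$. By (4.1), $m\ge n/(32\ell)\ge\sqrt n$, $T\le e^{\sqrt n}$, and
$$km/2\ge m^2/(4d^2)\ge2M .$$

If $T_j<T$, apply Lemma 4.5 to all level-$j$ windows and all $2^M$ states. If $T_j=T$, there is one window, and we apply the lemma only to $s_0$. The probability that any of these simulations is bad is at most
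$$\ell\big(T2^M3^{-2M}+3^{-m/2}\big)\le0.02 .$$

Suppose that none is bad, that $\mathcal E$ and (4.4) hold, and that $t_*\le T$. Start a simulation from the actual state at the beginning of its window. By Lemma 4.4(i) and (4.4), it receives the actual answers before time $t_*$. It therefore produces the actual evaluation points through time $t_*$, unless it is halted.

We claim that, through time $t_*$, $\dim U_j<k_j$ in every level-$j$ window. We use induction on $j$.

First, the vectors $x_t^{(j)}$ in a level-$j$ window span at most $dk_j$ dimensions. For $j=1$ this holds because $T_1=dk_1$. For $j>1$ they lie in the subspaces $U_{j-1}$ of $T_j/T_{j-1}$ smaller windows, whose total dimension is less than
$$(T_j/T_{j-1})\,k_{j-1}=dk_j .$$
So the simulation is not halted.

Now suppose that $k_j$ vectors $u_1,\dots,u_{k_j}$ are added to $U_j$. They span a subspace $U\subseteq V$. Hadamard's inequality and the rule for adding vectors give
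$$\operatorname{vol}_j(U)\le\prod_r\frac{\|W_ju_r\|}{\operatorname{dist}(u_r,\operatorname{span}\{u_1,\dots,u_{r-1}\})}<\Gamma^{-k_j}.$$
The simulation would then be bad. This proves the claim.

Since $k_\ell=1$, we have $U_\ell=\{0\}$ at time $t_*$, contrary to Lemma 4.4(ii). Thus $\Pr(\mathcal E\text{ and }t_*\le T)\le0.1$. As $\Pr(\mathcal E)\ge1/2$, averaging over the instances in $\mathcal E$ completes the proof. □

**Theorem 4.7.** *There are absolute constants $c,C>0$ with the following properties. Let $\delta\le1/4$, and consider any randomized method with $M$ bits that receives unbiased $\delta$-accurate evaluations from Oracle 1.*

*(a) Fix $0<\alpha\le1/2$ and let $n$ be sufficiently large. Suppose*
$$n^C\le\kappa\le\exp(n^{\alpha/3}),\qquad\delta\ge e^{-\sqrt{\ln n\ln\kappa}},\qquad M\le n^{2-\alpha}.$$
*To reach accuracy $1/2$ on all of $\mathcal A(n,\kappa)$, the method needs at least $\exp(c\alpha\sqrt{\ln n\ln\kappa})$ evaluations.*

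*(b) Let $n$ be sufficiently large. Suppose*
$$\ln^2n\le\ln\kappa\le n/8,\qquad\delta\ge e^{-\sqrt{\ln\kappa}},\qquad M\le n^2/(8\ln\kappa).$$
*To reach accuracy $1/2$ on all symmetric positive definite members of $\mathcal A(n,\kappa)$, the method needs at least $\exp(c\sqrt{\ln\kappa})$ evaluations.*

*(c) In the same ranges, both bounds hold for methods that receive exact values of a map $\tilde F$ and must achieve $\|\tilde F(x)\|\le1/4$. Here $\tilde F$ ranges over the locally Lipschitz maps that are $\kappa^3$-Lipschitz on $\Omega$ and satisfy (4.3) for some $F$ in the corresponding class.*

*Proof.* For (a), let $L=\sqrt{\ln n\ln\kappa}$, and take
$$d=\lfloor n^{\alpha/5}\rfloor,\qquad\ell=\lfloor L/(75\ln n)\rfloor .$$
Then $1\le\ell\le n^{\alpha/6}$ if $C\ge75^2$. Also $\ln(nT/\delta)\le3L$, so (4.1) holds. Finally, $\ln T=\ell\ln d\ge\alpha L/900$.

For (b), take $d=2$ and $\ell=\lfloor\sqrt{\ln\kappa}/75\rfloor$. Then $\ln(nT/\delta)\le3\sqrt{\ln\kappa}$ and $10^4\ell^2d^2\le8\ln\kappa$, so (4.1) holds again.

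In both cases Proposition 4.6 applies. For (c), use Oracle 2 and note that $\|\tilde F(x)\|\le1/4$ implies $\|F(x)\|\le1/2$. □

Theorems 3.4 and 4.7(a) give the optimal order $\exp\Theta(\sqrt{\ln n\ln\kappa})$ stated in the abstract.

The maps in (c) need not be monotone. However, with $x^*=A^{-1}b$, inequality (4.3) gives
$$\big(A^T\tilde F(x)\big)^T(x-x^*)\ge(1-\delta)\|x-x^*\|^2 .$$
So after an unknown linear change of the equations, they satisfy the separation inequality on which projection methods rely. Algorithm 2.1 solves all of them to fixed accuracy in $O(n\ln n\kappa)$ evaluations.

## 5. Applications in sparse signal restoration

Following [20], Fang [1] treats the problem of minimizing $\frac12\|\Phi x-f\|^2+\tau\|x\|_1$ by writing $x=u-v$ and solving
$$F_\tau(z)=\min\{z,Hz+c_\tau\}=0,\qquad z=(u,v). \tag{5.1}$$
Here $Hz+c_\tau=(g+\tau\mathbf1,\,-g+\tau\mathbf1)$, with $g=\Phi^T(\Phi(u-v)-f)$.

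If $\|\Phi\|\le1$, then $0\preceq H\preceq2I$. The map $z\mapsto\max\{(I-H)z-c_\tau,0\}$ is then nonexpansive. Since $F_\tau$ is the identity minus this map, $F_\tau$ is monotone.

**Corollary 5.1.** *Let $n,\kappa,\delta,M$ be as in Theorem 4.7(b), and let $\tau=1/(4\sqrt n)$. Consider the problems (5.1) with $\Phi$ square, $I/\kappa\preceq\Phi^T\Phi\preceq I$ and $\|\Phi^Tf\|=1$. A method with $M$ bits that achieves $\|F_\tau(z)\|\le1/4$ on all of them, from arbitrary $3\delta$-accurate values, needs at least $\exp(c\sqrt{\ln\kappa})$ evaluations.*

*Proof.* Given a positive definite $F(x)=Ax-b$, take $\Phi=(A/\kappa)^{1/2}$ and $f=\Phi^{-1}b$. Then $g=F((u-v)/\kappa)$.

For each $i$, one of the two corresponding entries of $F_\tau(z)$ is at most $\tau-|g_i|$. Hence $\|F_\tau(z)\|\ge\|g\|-1/4$. In particular, $\|F_\tau(z)\|\le1/4$ implies $\|g\|\le1/2$.

While $\|g\|>1/2$, replacing $g$ in (5.1) by a $\delta$-accurate value causes an error of at most $\sqrt2\,\delta\|g\|\le3\delta\|F_\tau(z)\|$. A method for (5.1) therefore gives a method for $F$ with the same storage and number of evaluations. Theorem 4.7(b) applies. □

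The corollary concerns severely ill-conditioned sensing matrices. It does not apply to the matrices with orthonormal rows used in the experiments of [1].

## 6. Conclusions

For severely ill-conditioned equations with slightly inexact values, no choice of search direction, line search or restart rule lets a low-storage method match one that stores a matrix. This is already true for linear, strongly monotone equations. For general linear equations with unbiased errors, the optimal number of evaluations is $\exp\Theta(\sqrt{\ln n\ln\kappa})$ in the stated ranges of $\kappa$, $\delta$ and storage.

Two questions remain open here. For positive definite matrices, our upper and lower exponents differ by a factor $\sqrt{\ln n}$. We also do not prove a corresponding bound for exact values of a nonlinear map that is itself monotone.
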